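# An elementary proof of the minimax rate for functional linear quantile regression on a two-dimensional domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the theorem of Zhang, Liu, Kong, Jiang and Huang (2024) that penalized functional linear quantile regression attains the minimax prediction rate $n^{-(r+s)/(r+s+1)}$, where $r$ and $s$ are the Sobolev orders of the slope function and the covariance kernel. The prediction norm is dual to a Sobolev norm, and this fact replaces the spectral analysis of the two kernels. The upper bound then follows from Fourier truncation and convexity, and the lower bound from a comparison of volumes. No eigenvalue estimate, simultaneous diagonalization, metric entropy, Fano inequality or peeling argument is needed. Both bounds are nonasymptotic. We also show that the order condition on the penalty parameter in the original statement must be read as two-sided.

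*Keywords:* Convexity; duality; functional linear regression; quantile regression; rate of convergence; Sobolev space

## 1. Introduction

Functional linear quantile regression describes a conditional quantile of a scalar response by a linear functional of a random curve or surface. Kato (2012) estimated the slope function through principal components, and Li et al. (2021) used regularization in a reproducing kernel Hilbert space (RKHS). For predictors on a planar domain, Zhang et al. (2024, Theorems 3.6 and 3.7) identified the minimax prediction rate under Sobolev conditions imposed separately on the slope function and the covariance kernel.

Their proof has three stages. The first diagonalizes the two kernels simultaneously, using approximation numbers of Sobolev embeddings and the power spaces of Steinwart and Scovel (2012). The second derives the lower bound from the metric entropy of ellipsoids and the Yang–Barron method. The third derives the upper bound from a Rademacher complexity estimate and a general rate theorem for M-estimators.

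In this article, we prove both bounds from three textbook facts about Sobolev spaces, listed in Section 2. The starting point is that the prediction norm is equivalent to the dual of the Sobolev norm of order $s$. Fourier truncation at frequency $m$ therefore approximates a slope function of order $r$ within $m^{-(r+s)}$ in the prediction norm, and bumps of width $1/m$ show that this order is exact. The first statement gives the upper bound through a geometric series and Markov's inequality. The second gives the lower bound through Chebyshev's inequality and the volume of a ball.

The argument also settles two points in the original. First, the upper bound is printed with the condition $\lambda=O(n^{-(r+s)/(r+s+1)})$ on the penalty parameter. We prove it when $\lambda$ has exactly this order, and show that it fails for every other positive sequence meeting the condition. For the minimizer restricted to a Sobolev ball, which is the object analyzed in the original proof, we obtain the rate under the one-sided condition. Second, the simultaneous diagonalization theorem can fail when $r>s$. Our proof covers all $r,s>1$.

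Several of the devices we use come from earlier work. The duality step is the Aubin–Nitsche argument of finite element theory (Section 3.2, Ciarlet, 1978). Crambes, Kneip and Sarda (2009) used finite-dimensional approximation of the predictor to obtain least squares rates on an interval. Localization by convexity appears in van de Geer (2002) and, for Lipschitz losses, in Chinot, Lecué and Lerasle (2018) and Chinot (2019). The lower bound combines the volume comparison of Duchi and Wainwright (2013) with the use of Chebyshev's inequality familiar from strong converses (Wolfowitz, 1957).

These works do not supply the rate in the present model. The general bounds for Lipschitz losses leave a complexity parameter to be computed. Cai and Yuan (2012) and Li et al. (2021) assume an eigenvalue decay for a composite of the two kernels, and the latter also assume a sub-Gaussian predictor. Kalogridis and Nagy (2023) treat thin-plate M-estimators on multi-dimensional domains, with a sampling error that does not improve with $s$. Our contribution is a direct route from the Sobolev assumptions to both bounds.

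Section 2 describes the model and the estimator. Section 3 contains the complete proof. Section 4, which the proof does not use, gives the two counterexamples, and Section 5 concludes.

## 2. Functional linear quantile regression in RKHS

Let $\mathcal T\subset\mathbb R^2$ be a non-empty bounded open set with Lipschitz boundary. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L_2=\mathcal L_2(\mathcal T)$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ is a centered random field on $\mathcal T$ with $E\|X\|^2<\infty$. For a fixed $\tau\in(0,1)$, the model of Zhang et al. (2024) is

$$
Y=\eta_0(X)+W,\qquad \eta_0(X)=\alpha_0+\langle X,\beta_0\rangle,\qquad F(0|X)=\tau,
$$

where $F(\cdot|X)$ is the conditional distribution function of $W$.

### 2.1. Sobolev spaces

Let $\|\cdot\|_q$ be the norm of the Sobolev space $\mathcal W_2^q=\mathcal W_2^q(\mathcal T)$. For non-integer $q$, this space is defined by real interpolation between $\mathcal L_2$ and $\mathcal W_2^k$, with $k>q$ an integer. We use the extension theorem (Chapter VI, Theorem 5, Stein, 1970) and the basic interpolation inequalities (Chapter 7, Adams and Fournier, 2003).

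**(S1)** For each integer $k\ge1$, there is a bounded linear extension operator $\mathcal W_2^k(\mathcal T)\to\mathcal W_2^k(\mathbb R^2)$.

**(S2)** For $0<q\le k$, we have $\|f\|_q\lesssim\|f\|^{1-q/k}\|f\|_k^{q/k}$. If a linear map $R$ satisfies $\|Rf\|\le\|f\|$ and $\|Rf\|\le M\|f\|_k$, then $\|Rf\|\lesssim M^{q/k}\|f\|_q$.

Constants implicit in $\lesssim$ and $\asymp$ may depend on the domain, the Sobolev orders, the covariance, the penalty and the constants in the assumptions. They never depend on $n$, $\eta_0$ or the parameters $m,\lambda,\delta$ introduced below.

### 2.2. Regularized estimation

Let $\mathcal H=\mathcal W_2^r$ with $r>1$. For integer $r$, the thin-plate penalty is $J(f)=\sum_{|\nu|=r}(r!/\nu!)\|D^\nu f\|^2$. The Deny–Lions lemma (Theorem 3.1.1, Ciarlet, 1978), applied on each of the finitely many components of $\mathcal T$, gives our third fact.

**(S3)** The null space $\mathcal H_0$ of $J$ is finite-dimensional, and $J(f)^{1/2}\asymp\inf_{g\in\mathcal H_0}\|f-g\|_r$.

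We allow $J$ to be any nonnegative quadratic form satisfying (S3). Non-integer $r$ is thus covered too, for example by $J(f)=\|f\|_r^2$.

Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. For $\eta=\alpha+\langle\cdot,\beta\rangle$, put $\ell_n(\eta)=n^{-1}\sum_i\rho_\tau(Y_i-\eta(X_i))$. The regularized estimator $\hat\eta=\hat\alpha+\langle\cdot,\hat\beta\rangle$ is any measurable solution of

$$
\min_{\alpha\in\mathbb R,\ \beta\in\mathcal H}\ \ell_n(\eta)+\lambda J(\beta). \tag{1}
$$

When $\alpha_0$ is known to be zero, the intercept may be omitted.

## 3. Theoretical properties

Subsections 3.1–3.3 state the four assumptions of Zhang et al. (2024) and prove four lemmas. The rates are stated in Subsection 3.4 and proved in Subsection 3.5.

### 3.1. Covariance function

Let $C$ be the covariance function of $X$, assumed continuous, and let $\mathcal H_C$ be its RKHS. Sobolev functions of order greater than one are identified with their continuous versions.

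**Assumption 1.** For some $s>1$, $\mathcal H_C=\mathcal W_2^s$ with equivalent norms.

The prediction norm is given by $\|f\|_C^2=E\langle X,f\rangle^2$. The function $L_Cf=\int_{\mathcal T}C(t,\cdot)f(t)\,dt$ satisfies $\langle L_Cf,g\rangle_{\mathcal H_C}=\langle f,g\rangle$ for $g\in\mathcal H_C$, by the reproducing property. Taking $g=L_Cf$ shows that $\|L_Cf\|_{\mathcal H_C}=\|f\|_C$. Hence

$$
\|f\|_C=\sup_{\|g\|_{\mathcal H_C}\le1}\langle f,g\rangle\asymp\sup_{\|g\|_s\le1}\langle f,g\rangle,\qquad f\in\mathcal L_2. \tag{2}
$$

In particular, $\|\cdot\|_C$ is a norm. Assumption 1 enters the proof only through (2).

### 3.2. The check loss function

**Assumption 2.** There are $C_1,C_2>0$ such that $|F(w|x)-\tau|\ge C_1|w|$ for all $x$ and all $|w|\le C_2$.

**Assumption 3.** There is $C_3\ge1$ such that $E\langle X,f\rangle^4\le C_3\|f\|_C^4$ for all $f\in\mathcal L_2$.

The check loss is convex and 1-Lipschitz, and integrating its derivative gives

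$$
\rho_\tau(w-v)-\rho_\tau(w)=\int_0^v\{I(w\le z)-\tau\}\,dz. \tag{3}
$$

For a perturbation $\theta=(a,h)\in\mathbb R\times\mathcal H$ of the true parameter, write

$$
\theta(X)=a+\langle X,h\rangle,\qquad g_\theta=\rho_\tau(W-\theta(X))-\rho_\tau(W).
$$

Let $g_{\theta,i}$ be the value of $g_\theta$ at the $i$th observation. Note that $E\theta(X)^2=a^2+\|h\|_C^2$. All suprema over $\theta$ below are measurable, by continuity and separability.

The first lemma is the curvature bound in Lemma 3.3 of Zhang et al. (2024), which we reprove.

**Lemma 3.1.** *Under Assumptions 2 and 3, $Eg_\theta\ge(C_1/4)E\theta(X)^2$ whenever $E\theta(X)^2\le\delta_0^2:=C_2^2/(16C_3)$.*

**Proof.** Put $v=\theta(X)$. By (3) and the monotonicity of $F$,

$$
E(g_\theta|X)=\int_0^v\{F(z|X)-\tau\}\,dz\ge\frac{C_1}2\min(v^2,C_2^2)\ge\frac{C_1}2\Big(v^2-\frac{v^4}{C_2^2}\Big).
$$

Take expectations and use $Ev^4\le8(a^4+C_3\|h\|_C^4)\le8C_3(Ev^2)^2$. □

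The second lemma is the classical combination of symmetrization and contraction (Ledoux and Talagrand, 1991). The two steps can be proved at once. Let $U,U_1,\dots,U_n$ be independent uniform signs, independent of the data.

**Lemma 3.2.** *If $\Theta\subset\mathbb R\times\mathcal H$ and $E\sup_{\theta\in\Theta}|\theta(X)|<\infty$, then*

$$
E\sup_{\theta\in\Theta}\sum_{i=1}^n(Eg_\theta-g_{\theta,i})\le2E\sup_{\theta\in\Theta}\sum_{i=1}^nU_i\theta(X_i).
$$

**Proof.** We replace the summands one at a time, conditioning on the others. It suffices to show that, for bounded continuous $\Psi$,

$$
Q:=E\sup_\theta\{\Psi(\theta)+Eg_\theta-g_\theta\}\le E\sup_\theta\{\Psi(\theta)+2U\theta(X)\}.
$$

Let $g'_\theta$ be computed from an independent copy $(X',W')$. By Jensen's inequality, $Q\le E\sup_\theta\{\Psi(\theta)+g'_\theta-g_\theta\}$, and the same holds with $g$ and $g'$ exchanged. Adding these two bounds and using the Lipschitz property gives

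$$
\begin{aligned}
2Q&\le E\sup_{\theta,\vartheta}\{\Psi(\theta)+\Psi(\vartheta)+|(\theta-\vartheta)(X)|+|(\theta-\vartheta)(X')|\}\\
&\le E\sup_{\theta,\vartheta}\{\Psi(\theta)+\Psi(\vartheta)+2|(\theta-\vartheta)(X)|\}\\
&=2E\sup_\theta\{\Psi(\theta)+2U\theta(X)\}.
\end{aligned}
$$

The second line bounds the supremum of an average by the average of the suprema. In the last line, symmetry in $\theta$ and $\vartheta$ removes the absolute value. □

### 3.3. Smoothness of the slope function

**Assumption 4.** The slope function $\beta_0$ belongs to $\mathcal H=\mathcal W_2^r$, where $r>1$.

Set $p=r+s$. The next lemma takes the place of simultaneous diagonalization.

**Lemma 3.3.** *Suppose Assumption 1 holds.*

*(a) There are increasing subspaces $\mathcal V_m\subset\mathcal L_2$, indexed by real $m\ge1$, with $\dim\mathcal V_m\lesssim m^2$, whose $\mathcal L_2$-orthogonal projections $\Pi_m$ satisfy*

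$$
\|f-\Pi_mf\|\lesssim m^{-r}J(f)^{1/2},\qquad\|f-\Pi_mf\|_C\lesssim m^{-p}J(f)^{1/2},\qquad f\in\mathcal H.
$$

*(b) For every integer $m\ge1$, there is a subspace $\mathcal U_m\subset\mathcal H$ of dimension $m^2$ on which $\|u\|_r\lesssim m^p\|u\|_C$.*

**Proof.** Fix an integer $k>\max(r,s)$.

(a) Choose an open square containing the closure of $\mathcal T$. Let $\mathcal V_m$ be spanned by $\mathcal H_0$ and the restrictions to $\mathcal T$ of the trigonometric polynomials on this square of degree at most $m$ in each variable.

By (S1) and multiplication by a fixed smooth cutoff, each $f\in\mathcal W_2^k$ has an extension that is compactly supported in the square and has Sobolev norm $\lesssim\|f\|_k$. Truncating its Fourier series and applying Parseval's identity gives $\|f-\Pi_mf\|\lesssim m^{-k}\|f\|_k$. By (S2),

$$
\|f-\Pi_mf\|\lesssim m^{-q}\|f\|_q,\qquad q\in\{r,s\}.
$$

Since $\Pi_m$ fixes $\mathcal H_0$, the first claim follows from (S3). By orthogonality,

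$$
\langle f-\Pi_mf,g\rangle=\langle f-\Pi_mf,\,g-\Pi_mg\rangle\lesssim m^{-r}J(f)^{1/2}\,m^{-s}\|g\|_s,
$$

and (2) gives the second claim.

(b) Fix a square inside $\mathcal T$ and a nonzero smooth function compactly supported in its interior. Divide the square into $m^2$ equal cells, place a rescaled copy of the function in each, and let $\mathcal U_m$ be their span.

The supports are disjoint, so scaling gives $\|u\|_k\lesssim m^k\|u\|$ on $\mathcal U_m$. By (S2), $\|u\|_q\lesssim m^q\|u\|$ for $q\in\{r,s\}$. Now (2) yields

$$
\|u\|^2\lesssim\|u\|_C\|u\|_s\lesssim m^s\|u\|_C\|u\|.
$$

Therefore $\|u\|_r\lesssim m^r\|u\|\lesssim m^p\|u\|_C$. □

Part (a) controls any random linear functional with the same second moments as $X$.

**Lemma 3.4.** *Suppose Assumption 1 holds. Let $Z$ be a random element of $\mathcal L_2$ with $E\langle Z,f\rangle^2=\|f\|_C^2$ for all $f$. For each $m\ge1$, there is a random variable $\Xi\ge0$ with $E\Xi\lesssim m$ such that*

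$$
|\langle Z,f\rangle|\le\Xi\,\{\|f\|_C+m^{-p}J(f)^{1/2}\}\qquad\text{for all }f\in\mathcal H.
$$

**Proof.** For $j\ge0$, let $\zeta_j=\sup\{\langle Z,v\rangle:v\in\mathcal V_{2^jm},\ \|v\|_C\le1\}$. Expanding in a $\|\cdot\|_C$-orthonormal basis gives $E\zeta_j^2=\dim\mathcal V_{2^jm}$, so $E\zeta_j\lesssim2^jm$.

Put $f_0=\Pi_mf$ and $f_j=\Pi_{2^jm}f-\Pi_{2^{j-1}m}f$ for $j\ge1$. By Lemma 3.3(a), $f=\sum_jf_j$ in $\mathcal L_2$, with $f_j\in\mathcal V_{2^jm}$ and

$$
\|f_j\|_C\lesssim2^{-jp}\{\|f\|_C+m^{-p}J(f)^{1/2}\}.
$$

We may thus take $\Xi$ to be a constant multiple of $\sum_j2^{-jp}\zeta_j$. Its mean is $\lesssim m$ because $p>1$. □

### 3.4. Rates of convergence

Define

$$
\epsilon_n^2=n^{-p/(p+1)}=n^{-(r+s)/(r+s+1)},\qquad\mathrm{PE}(\hat\eta)=(\hat\alpha-\alpha_0)^2+\|\hat\beta-\beta_0\|_C^2.
$$

As in Zhang et al. (2024), the lower bound is established in the submodel where $\alpha_0=0$ and $W$ is independent of $X$, with the asymmetric Laplace density $\tau(1-\tau)e^{-\rho_\tau(w)}$. This law satisfies Assumption 2, and the bound passes to every model containing the submodel. Write $P_\beta$ for the law of the sample in this submodel when the slope is $\beta$.

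**Theorem 3.5.** *Fix $B>0$ and any law of $X$ satisfying Assumption 1. There is $a_0>0$ such that, for every $n$ and every estimator $\tilde\beta$,*

$$
\sup_{\|\beta\|_r\le B}P_\beta\big(\|\tilde\beta-\beta\|_C^2\ge a_0\epsilon_n^2\big)\ge1-2n^{-1/(p+1)}.
$$

This implies Theorem 3.6 of Zhang et al. (2024). The probability tends to one for a fixed $a_0$, so their outer limit $a\to0$ is not needed.

**Theorem 3.6.** *Suppose Assumptions 1–4 hold. Let $0<\lambda\le1$ and $\gamma\ge0$, and let $\hat\eta$ be any estimator with*

$$
\ell_n(\hat\eta)+\lambda J(\hat\beta)\le\ell_n(\eta_0)+\lambda J(\beta_0)+\gamma. \tag{4}
$$

*Then, for all $n$ and all $0<\delta\le\delta_0$,*

$$
P\{\mathrm{PE}(\hat\eta)\ge\delta^2\}\lesssim\frac{\lambda J(\beta_0)+\gamma}{\delta^2}+\frac{\lambda^{-1/(2p)}}{\delta\sqrt n}. \tag{5}
$$

*Consequently, for each $B>0$,*

$$
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\|\beta_0\|_r\le B}P\{\mathrm{PE}(\hat\eta)\ge A\epsilon_n^2\}=0 \tag{6}
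$$

*in both of the following cases:*

*(a) $\hat\eta$ solves (1) with $\lambda\asymp\epsilon_n^2$;*

*(b) $\hat\eta$ solves (1) with $0\le\lambda=O(\epsilon_n^2)$, subject to $\|\beta-\beta_0\|_r\le1$ or subject to $\|\beta\|_r\le B$.*

Case (a) is Theorem 3.7 of Zhang et al. (2024), with the intercept included. Proposition 4.1 shows that it covers every positive sequence $\lambda=O(\epsilon_n^2)$ for which that statement is true. Case (b) covers the restricted minimizer used in their proof.

### 3.5. Proofs of results on rates of convergence

**Proof of Theorem 3.5.** Put $m=\lceil n^{1/(2p+2)}\rceil$, $N=m^2$ and $\delta=bm^{-p}$. By Lemma 3.3(b), we can fix $b\in(0,1]$, independently of $n$, so that the $N$-dimensional Euclidean ball

$$
\mathcal B=\{\beta\in\mathcal U_m:\|\beta\|_C\le\delta\}
$$

lies in $\{\|\beta\|_r\le B\}$. These choices give $n\delta^2\le N$ and $\delta\ge2^{-p}b\,\epsilon_n$.

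Let $\beta\in\mathcal B$. Under $P_\beta$, the log-likelihood ratio is

$$
\Lambda=\log\frac{dP_\beta}{dP_0}=\sum_{i=1}^n\{\rho_\tau(W_i+\langle X_i,\beta\rangle)-\rho_\tau(W_i)\}.
$$

Its mean is at most $n\delta^2\le N$, by (3) and because the density of $W$ is bounded by one. Its variance is at most $n\delta^2\le N$, by the Lipschitz property. Chebyshev's inequality gives $P_\beta(\Lambda>2N)\le1/N$. Hence the event $\mathcal E_\beta=\{\|\tilde\beta-\beta\|_C<e^{-3}\delta\}$ satisfies

$$
P_\beta(\mathcal E_\beta)\le N^{-1}+e^{2N}P_0(\mathcal E_\beta).
$$

Average this inequality over $\beta$ uniform on $\mathcal B$. For a fixed sample, the $\beta$ for which $\mathcal E_\beta$ occurs lie within $e^{-3}\delta$ of the $\|\cdot\|_C$-orthogonal projection of $\tilde\beta$ on $\mathcal U_m$. They occupy at most a fraction $e^{-3N}$ of the volume of $\mathcal B$. By Fubini's theorem, the average of $P_\beta(\mathcal E_\beta)$ is at most

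$$
N^{-1}+e^{-N}\le2n^{-1/(p+1)}.
$$

The theorem follows with $a_0=(e^{-3}2^{-p}b)^2$. □

**Proof of Theorem 3.6.** For $\theta=(a,h)$, define $\|\theta\|_\lambda^2=a^2+\|h\|_C^2+\lambda J(h)$, and let

$$
S=\sup_{\|\theta\|_\lambda\le\delta}\frac1n\sum_{i=1}^n(Eg_\theta-g_{\theta,i})\ge0.
$$

Apply Lemma 3.4 to $Z=n^{-1/2}\sum_iU_iX_i$ with $m=\lambda^{-1/(2p)}$, so that $m^{-p}=\sqrt\lambda$. For $\|\theta\|_\lambda\le\delta$, it gives

$$
\Big|\sum_{i=1}^nU_i\theta(X_i)\Big|\le\delta\Big|\sum_{i=1}^nU_i\Big|+2\delta\sqrt n\,\Xi.
$$

The right side has mean $\lesssim\delta m\sqrt n$. The case $n=1$ verifies the integrability condition of Lemma 3.2, and that lemma yields

$$
ES\lesssim\delta\,\lambda^{-1/(2p)}/\sqrt n. \tag{7}
$$

Next consider the convex function

$$
G(\theta)=\frac1n\sum_{i=1}^ng_{\theta,i}+\lambda\{J(\beta_0+h)-J(\beta_0)\},
$$

which vanishes at zero. Since $J(h)\le2J(\beta_0+h)+2J(\beta_0)$, the term in braces is at least $J(h)/2-2J(\beta_0)$. With $c=\min(C_1/4,1/2)$, Lemma 3.1 shows that

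$$
G(\theta)\ge c\delta^2-2\lambda J(\beta_0)-S\qquad\text{whenever }\|\theta\|_\lambda=\delta. \tag{8}
$$

By (4), the error $\hat\theta=(\hat\alpha-\alpha_0,\hat\beta-\beta_0)$ satisfies $G(\hat\theta)\le\gamma$. If $\mathrm{PE}(\hat\eta)\ge\delta^2$, then $t=\delta/\|\hat\theta\|_\lambda\le1$, and convexity gives $G(t\hat\theta)\le tG(\hat\theta)\le\gamma$. Applying (8) at $t\hat\theta$, we obtain

$$
P\{\mathrm{PE}(\hat\eta)\ge\delta^2\}\le P\{S+2\lambda J(\beta_0)+\gamma\ge c\delta^2\}.
$$

Markov's inequality and (7) prove (5).

In case (a), (4) holds with $\gamma=0$. In case (b), $J(\hat\beta)$ and $J(\beta_0)$ are bounded by a constant depending on $B$, so (4) holds with $\epsilon_n^2$ in place of $\lambda$ and with $\gamma=O(\epsilon_n^2)$. In both cases take $\delta^2=A\epsilon_n^2$, which is at most $\delta_0^2$ for large $n$. Since $\epsilon_n^{-1/p}/\sqrt n=\epsilon_n$, the right side of (5) is $O(A^{-1}+A^{-1/2})$, uniformly over $\|\beta_0\|_r\le B$. This proves (6). □

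## 4. Two counterexamples

### 4.1. The penalty parameter

Without a restriction on $\beta$, an upper bound on $\lambda$ alone does not give the rate.

**Proposition 4.1.** *Let $\tau=1/2$, let $X$ be Gaussian and satisfy Assumption 1, and let $Y$ be uniform on $[-1,1]$ and independent of $X$. Then Assumptions 1–4 hold with $\eta_0=0$. Let $\hat\beta$ solve (1) without intercept, with $\lambda=\lambda_n>0$. If $\liminf_n\lambda_n/\epsilon_n^2=0$, then $\|\hat\beta\|_C$ is not $O_p(\epsilon_n)$.*

**Proof.** The assumptions hold with $C_1=1/2$, $C_2=1$ and $C_3=3$. Pass to a subsequence along which $\lambda/\epsilon_n^2\to0$, and suppose that $\|\hat\beta\|_C=O_p(\epsilon_n)$. Put

$$
m=\min(\lambda^{-1/(2p)},\sqrt n),\qquad\sigma=m/\sqrt n,
$$

so that $m\to\infty$ and $\sigma/\epsilon_n\to\infty$. In this proof let $U_i=\operatorname{sign}(Y_i)$ and $Z=n^{-1/2}\sum_iU_iX_i$. The reduction in empirical loss achieved by a slope $f$ satisfies

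$$
\Delta(f):=\frac1{2n}\sum_{i=1}^n\big(|Y_i|-|Y_i-\langle X_i,f\rangle|\big)\le\frac{\langle Z,f\rangle}{2\sqrt n}. \tag{9}
$$

We show that $\Delta(\hat\beta)=o_p(\sigma^2)$, and then construct a competitor that does better.

First, we claim that $m^{-2p}J(\hat\beta)=O_p(\sigma^2)$. If $m=\lambda^{-1/(2p)}$, then minimality, (9) and Lemma 3.4 give

$$
\lambda J(\hat\beta)\le\Delta(\hat\beta)\le O_p(\sigma)\big[\|\hat\beta\|_C+\{\lambda J(\hat\beta)\}^{1/2}\big],
$$

which implies the claim.

If $m=\sqrt n$, take $k=\lceil2\sqrt n\rceil$ and a $\|\cdot\|_C$-orthonormal basis $(u_j)$ of $\mathcal U_k$. The $n\times k^2$ matrix $\mathbf M=(\langle X_i,u_j\rangle)$ has independent standard normal entries, so the inverse Wishart mean is $E(\mathbf M\mathbf M^\top)^{-1}=\mathbf I/(k^2-n-1)$. The function $u$ with coordinates $\mathbf M^\top(\mathbf M\mathbf M^\top)^{-1}(Y_1,\dots,Y_n)^\top$ fits the data exactly and has $E\|u\|_C^2\le1$. Minimality and Lemma 3.3(b) give $J(\hat\beta)\le J(u)=O_p(n^p)$, as claimed.

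Now apply Lemma 3.4 with $\kappa m$ in place of $m$, where $\kappa=(\sigma/\epsilon_n)^{1/2}\to\infty$. By (9) and the claim,

$$
0\le\Delta(\hat\beta)\le O_p(\kappa\sigma)\{O_p(\epsilon_n)+\kappa^{-p}O_p(\sigma)\}=o_p(\sigma^2). \tag{10}
$$

For the competitor, take $k=\lfloor bm\rfloor$ with a constant $b\in(0,1]$, so that $N=k^2\le n$. Let $(u_j)$ be a $\|\cdot\|_C$-orthonormal basis of this $\mathcal U_k$. The vectors $\xi_i=(U_i\langle X_i,u_j\rangle)_{j\le N}$ are independent standard normal vectors, independent of $|Y_1|,\dots,|Y_n|$. Let $u$ have coordinates $\bar\xi/6$, where $\bar\xi=n^{-1}\sum_i\xi_i$, and put $v_i=\xi_i^\top\bar\xi/6$. Then

$$
|Y_i-\langle X_i,u\rangle|=\big||Y_i|-v_i\big|,\qquad Ev_i=\frac N{6n},\qquad Ev_i^2=\frac{N(N+n+1)}{36n^2}\le\frac N{12n}.
$$

Direct integration gives $E\big(|Y|-\big||Y|-v\big|\big)\ge v-v^2$ for every real $v$. Hence $E\Delta(u)\ge N/(24n)$. By Lemma 3.3(b), $\lambda EJ(u)\lesssim b^{2p}N/n$. We can therefore fix $b$ so small that

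$$
T_n=(n/N)\{\Delta(u)-\lambda J(u)\}
$$

has mean at least $1/48$ for all large $n$.

By (9), $T_n\le n|\bar\xi|^2/(12N)$, and this bound has bounded second moment. The positive part of $T_n$ is thus uniformly integrable and cannot tend to zero in probability. On the other hand, minimality gives $T_n\le(n/N)\Delta(\hat\beta)$, which is $o_p(1)$ by (10) because $N/n\asymp\sigma^2$. This is a contradiction. □

### 4.2. Simultaneous diagonalization

Theorem 3.5 of Zhang et al. (2024) identifies $\mathcal W_2^r$ with a power space of $\mathcal H_C$. That space contains every eigenfunction of $C$ with a positive eigenvalue. When $r>s$, however, Assumption 1 does not force these eigenfunctions to lie in $\mathcal W_2^r$.

To see this, choose $f\in\mathcal W_2^s\setminus\mathcal W_2^r$ with $\|f\|=1$. Let $X_0$ be a centered Gaussian field whose covariance $C_0$ satisfies Assumption 1, let $\zeta$ be an independent standard normal variable, and set

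$$
X=X_0-\langle X_0,f\rangle f+\zeta f.
$$

The RKHS of $X$ is the image of $\mathcal H_{C_0}\times\mathbb R$ under $(g,c)\mapsto g-\langle g,f\rangle f+cf$, with the quotient norm. This map is bounded and onto $\mathcal W_2^s$, so $X$ satisfies Assumption 1. But $\langle X,f\rangle=\zeta$, and hence $L_Cf=E(\zeta X)=f$. Thus $f$ is an eigenfunction outside $\mathcal W_2^r$, and the identification fails. The theorems of Section 3 still apply to this predictor.

## 5. Discussion

The rate depends on the two kernels only through the two inequalities of Lemma 3.3, and neither requires any alignment of eigenfunctions. The dimension of the domain enters only through the count $m^2$ of Fourier modes and bumps. On a bounded Lipschitz domain in $\mathbb R^d$ with $r,s>d/2$, this count becomes $m^d$, Lemma 3.4 holds with $E\Xi\lesssim m^{d/2}$, and the same proofs give the rate $n^{-2p/(2p+d)}$. The upper bound uses only convexity, the Lipschitz property and Lemma 3.1, so it also applies to other losses with these three properties.
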